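\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Compressed Blind De-convolution for One Signal and for All:\\ The Cost of the Filter Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $k$ well separated spikes drive an unknown autoregressive filter of order $p$, and we see $m$ consecutive samples of a random convolution of the output. Saligrama and Zhao proposed a linear program that finds both the spikes and the filter, and analyzed it for constant $p$. When $p$ grows, is its cost added to $k$ or multiplied by $k$? We show that the answer depends on the order of the quantifiers. If the poles lie in a fixed disc of radius less than one, then up to logarithmic factors $k+p$ measurements are necessary and sufficient for each given signal, whereas $k\sqrt p+p$ are necessary and sufficient for all signals at once. If poles are allowed up to and on the unit circle and $k\ge p^2$, the two counts are $k$ and $kp$. Thus the weak and strong thresholds of $\ell_1$ minimization, which have the same order in ordinary compressed sensing, are polynomially far apart in the blind problem. No assumption is made on the amplitudes of the spikes.
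\end{abstract}

\section{Introduction}

This paper concerns the linear program (LP) introduced by Saligrama and Zhao \cite{SZ} for filtered sparse processes. A $k$-sparse input $u$ of length $n$ drives an unknown autoregressive (AR) system of order $p$. The output $x$ is convolved with a known random sequence $g$, and $m$ consecutive samples of $y=g*x$ are kept. Since convolutions commute, $y$ obeys the same recursion as $x$, with input $g*u$. This recursion is linear in the spikes and the AR coefficients jointly, and the LP minimizes $\|u\|_1$ subject to it.

The analysis in \cite{SZ} holds $p$ constant. Yet the advantage claimed there for convolutions over independent projections is a factor $p$ in the number of measurements, and the last experiment there lets $p$ vary. We ask how the number of measurements really depends on $p$. Let $\rho\le1$ bound the moduli of the poles and put
\[
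\Lambda=p\,\min\Big\{p,\frac1{1-\rho}\Big\}.
\]
For spikes separated by $\Lambda\,\mathrm{polylog}(n)$ we prove the following. Every entry is both necessary and sufficient for the LP, up to powers of $\log n$.
\begin{center}
\begin{tabular}{l|c|c}
 & each given signal & all signals at once\\ \hline
$\rho<1$ fixed & $k+p$ & $k\sqrt p+p$\\
$1-\rho\ge 1/p$, \ $k\ge\Lambda$ & $k$ & $k\sqrt{p/(1-\rho)}$\\
$1-\rho\le 1/p$, \ $k\ge p^2$ & $k$ & $kp$
\end{tabular}
\end{center}
The last row includes unit roots, for which \cite{SZ} reports success in simulations but has no theorem.

\subsection{Comparison with Earlier Work}
In standard compressed sensing the two columns would agree. For Gaussian matrices the weak (each signal) and strong (all signals) thresholds differ by a constant factor \cite{DT}. For random convolutions $k\,\mathrm{polylog}(n)$ samples already give the restricted isometry property (RIP) \cite{KMR}. Large gaps between the two kinds of guarantee are known for the $\ell_2$ approximation of signals that are not sparse \cite{CDD}. Here the gap occurs in exact, noiseless recovery.

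Theorem 1 of \cite{SZ} is a statement about all signals. It asks for separation $l$ and for RIP of order at least $kl$, where $l$ is at least of order $p/(1-\rho)$ and also grows with the dynamic range of the spikes and the size of the impulse response. For fixed $\rho$ it therefore calls for at least $kp$ measurements. We reduce this to $k\sqrt p+p$, and to $k+p$ for a given signal. Our separation carries logarithmic factors in $n$, which theirs does not, but it is independent of the amplitudes and stays bounded as $\rho\to1$.

Later work on sparse blind de-convolution mostly uses other measurement models. The guarantees for the lifted convex programs of \cite{LS,Chi} require at least the product of the sparsity and the dimension of the filter. An additive count is obtained in \cite{LLJB} by a non-convex method, for signals that are sparse in Gaussian dictionaries, spectrally flat, and have a dominant coefficient. Hegde and Baraniuk \cite{HB} prove an additive embedding bound for pulse streams under matrices with independent entries, and analyze a decoder that searches over all supports. Without compression, $\ell_1$ inverse filtering is studied in \cite{SD}, and identification under spaced disturbances in \cite{YZLA}. We know of no earlier additive guarantee for the LP of \cite{SZ}, and of no earlier lower bound showing that it can need polynomially more than $k+p$ measurements.

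\subsection{Our Approach}
To see where $\sqrt p$ comes from, suppose the true filter is trivial. There is a Chebyshev filter of order $p$, with first coefficient one, whose gain is negligible outside a band of width about $p^{-1/2}$. A window of $m$ samples has about $m/\sqrt p$ degrees of freedom in that band. If $k$ is larger than this, the amplitudes of the spikes can be tuned so that $y$ has almost nothing in the band. The Chebyshev filter then explains the data with almost no input, and the LP prefers it to the truth. Poles near the circle narrow the band to $\Lambda^{-1/2}$. The tuning depends on $g$, so it is not available to a signal fixed in advance.

For the upper bounds we do not build a dual certificate. A competing solution yields a null vector of the convolution, and every short filter applied to that vector yields another one. One filter, depending only on the true system, suffices for a given signal. For all signals we use two more, adapted to the competitor. Their construction shows that the Chebyshev example is essentially the worst case.

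The external tools are the chaos bound of \cite{KMR}, Maurey's empirical method as used in \cite{RV}, the Remez inequality on the circle \cite{TY}, and Hal\'asz's polynomials \cite{LSV}. The first of our three filters is a variant of the causal reproducing filters of adaptive denoising, for which see Ostrovskii \cite{Ost}. The trace identity for Christoffel functions that we use in Lemma \ref{lem:two} also plays a role there.

Section \ref{sec:setup} fixes the model and Section \ref{sec:results} states three theorems. They are proved in Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3}.

\section{Problem Set-up}\label{sec:setup}
We identify a sequence $h$ with the series $\sum_th_tz^t$, so that convolution is multiplication. For $0\le\rho\le1$ let $\cA_\rho$ be the set of real polynomials
\[
A(z)=1+a_1z+\dots+a_pz^p=\prod_{i=1}^p(1-\lambda_iz),\qquad|\lambda_i|\le\rho .
\]
The input $u$ is a real sequence supported in $\{0,\dots,n-1\}$, and $x=u/A$ is the causal output. Let $p<m\le n$. Unless stated otherwise, $g_0,\dots,g_{n+m-2}$ are independent standard Gaussian variables or independent random signs. We measure
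\[
y_t=(gx)_t,\qquad n-1\le t\le n+m-2 .
\]
This is the Toeplitz model of \cite{SZ} for a record of length $n+m-1$, with no spike arriving after the first measurement. A later spike would be seen by only some of the measurements.

Put $W=\{n+p-1,\dots,n+m-2\}$ and $G=(g_{t-s})_{t\in W,\,0\le s<n}$. The LP of \cite{SZ} is
\begin{equation}\label{eq:LP}
\min_{u'\in\mathbb R^n,\ A'}\ \|u'\|_1\quad\text{subject to}\quad (A'y)|_W=Gu',
\end{equation}
where $A'$ ranges over real polynomials of degree at most $p$ with $A'(0)=1$. We say that $(u,A)$ is \emph{recovered} if it is the unique minimizer.

\medskip
\noindent{\bf Notation:} The norms $\|h\|_1$ and $\|h\|_2$ refer to coefficients, and $\|h\|_\T$ is the maximum modulus on the unit circle. We take $n\ge3$ and write $\ell=\log n$. The letters $C,c$ and the symbol $\lesssim$ refer to positive absolute constants. Polynomials are real unless the context says otherwise.

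\section{$\ell_1$-minimization for Growing Order}\label{sec:results}
We call $(u,A)$ \emph{admissible} if the following hold.
\begin{enumerate}
\item {\bf Poles:} $A\in\cA_\rho$. Poles may be repeated, and $\rho=1$ is allowed.
\item {\bf Sparsity:} $u\neq0$, and its support $I$ has at most $k$ points.
\item {\bf Separation:} $u$ is $L$-separated, that is, distinct points of $I$ are at least $L$ apart.
\end{enumerate}

\begin{thm}[Each signal]\label{thm1}
Let $L\ge C\Lambda\ell^7$ and $m\ge C(k+\Lambda)\ell^7$. Then each fixed admissible pair is recovered with probability at least $1-1/n$.
\end{thm}

\begin{thm}[All signals]\label{thm2}
Let $L\ge C\Lambda\ell^7$ and $m\ge C(k\sqrt\Lambda+\Lambda)\ell^{10}$. Then with probability at least $1-1/n$ all admissible pairs are recovered.
\end{thm}

The converse holds for every reasonably conditioned sequence $g$, random or not, and for any separation.

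\begin{thm}[Converse]\label{thm3}
Let $g$ be any real sequence for which $G$ has full row rank, and let $\kappa\ge\max\{4,\sqrt n\,\|g\|_2/\sigma_{\min}(G)\}$. Suppose
\[
k\ge C\sqrt{\Lambda\log\kappa}\qquad\text{and}\qquad m\le c\,k\sqrt\Lambda/\log\kappa .
\]
There is a strictly stable $A\in\cA_\rho$, depending only on $p,\rho,\kappa$, with the following property. Every set of $k$ positions supports a nonzero input $u$ for which the optimal value of \eqref{eq:LP} is at most $\|u\|_1/2$.

For random $g$ and $n\ge Cm\ell^4$, one may take $\kappa=3n$ with probability at least $1-1/n$.
\end{thm}

In the range of Theorem \ref{thm3}, the condition $n\ge Cm\ell^4$ is automatic when $k$ positions with the separation of Theorem \ref{thm2} fit in the record, since then $n\ge kL/2$.

\begin{rem}
Recovery of a signal with exactly $k$ spikes requires $m-p\ge k+p$. Otherwise there is a line of feasible points through $(u,A)$ with inputs supported on $I$, and near $(u,A)$ the objective is affine on this line. Together with the theorems this shows that, whenever $\Lambda=O(k+p)$, the two thresholds are
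\[
k+p\qquad\text{and}\qquad k\sqrt\Lambda+p
\]
up to powers of $\ell$. (If $k$ is too small for Theorem \ref{thm3}, then $k\sqrt\Lambda\lesssim\Lambda\sqrt\ell$ and the dimension count suffices.) The table in the introduction follows.
\end{rem}

\begin{rem}
When $\Lambda$ is much larger than $k+p$, we do not know whether the additive term $\Lambda$ can be replaced by $p$. The powers of $\ell$ have not been optimized. Theorem \ref{thm3} concerns the program \eqref{eq:LP} and not arbitrary decoders.
\end{rem}

\section{Proof of Theorem \ref{thm1}}\label{sec:p1}
In this section and the next we put
\[
N=\lceil10^{10}\Lambda\rceil,\qquad D=3N,\qquad m_0=\lfloor m/2\rfloor .
\]
Under the hypotheses of either theorem, $L>2D$ and $p+D\le m/2$. Let $W_0$ consist of the last $m_0$ points of $W$, and for $\deg h<n+D$ put $\Gamma h=(gh)|_{W_0}$. This expression is unchanged if $g$ is extended to a two-sided i.i.d.\ sequence, which we do when estimating $\Gamma$.

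\subsection{From a Competitor to Null Vectors}
We use the solution of Hal\'asz's problem \cite{LSV}. For each $d\ge1$ there is a polynomial $H_d$ of degree at most $d$ with
\begin{equation}\label{eq:halasz}
H_d(0)=1,\qquad H_d(1)=0,\qquad\|H_d\|_\T\le\Big(\sec\frac{\pi}{2d+2}\Big)^{d+1}\le e^{2/d}.
\end{equation}
By taking real parts of the coefficients we may assume $H_d$ is real. For complex $|\mu|\le1$ we call $H_d(\mu z)$ a \emph{notch} of \emph{cost} $2/d$. A product of notches of total cost $\epsilon$ is bounded by $e^\epsilon$ on the circle.

\begin{lem}\label{lem:base}
Every $A\in\cA_\rho$ divides a real polynomial $B_0$ with $B_0(0)=1$ and $\deg B_0\le300\Lambda$ such that either $\|B_0-1\|_1\le1/100$, or $B_0$ is a product of at most $\sqrt N$ notches of total cost $1/150$. In both cases $\|B_0\|_\T\le1.01$.
\end{lem}
\begin{proof}
If $1-\rho<1/p$, then $\Lambda=p^2$ and we take $B_0=\prod_iH_{300p}(\lambda_iz)$.

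Otherwise let $d=\lceil8/(1-\rho)\rceil$, so that $\rho^d\le\mu:=e^{-8}$. Put $A_d(z)=\prod_i(1-\lambda_i^dz)$ and let $P$ be the Taylor polynomial of $1/A_d$ of degree $p-1$. The $j$th coefficient of $1/A_d$ has modulus at most $\binom{j+p-1}{j}\mu^j\le2^p(2\mu)^j$, and $\|A_d\|_1\le2^p$. Hence $\|1-A_dP\|_1\le2(8\mu)^p\le1/100$. The polynomial $B_0(z)=A_d(z^d)P(z^d)$ is divisible by $A$ and has degree at most $2pd\le18\Lambda$.
\end{proof}

Let $(u',A')$ be a \emph{competitor}, meaning a feasible point with $\|u'\|_1\le\|u\|_1$. Write
\[
w=u'-u,\qquad q=A'-A,\qquad F_0=qB_0/A .
\]
Then $F_0$ is a polynomial of degree at most $N$, and $F_0(0)=0$. We must show that $w=0$ and $q=0$.

\begin{lem}\label{lem:null}
For every polynomial $\Phi$ of degree at most $2N$, the sequence $h=\Phi(B_0w-F_0u)$ satisfies $\Gamma h=0$. If in addition $\Phi(0)=1$ and $\|\Phi\|_\T\le1.02$, then $\|w\|_1\le4\sqrt k\,\|h\|_2$.
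\end{lem}
\begin{proof}
Subtracting the constraints for the two feasible points shows that $g(w-qx)$ vanishes on $W$. We have $h=\Phi B_0(w-qx)$ and $\deg\Phi B_0\le D$. So $gh$ vanishes on $W$ except possibly at its first $D$ points, and $\Gamma h=0$.

For the second claim put $B=\Phi B_0$. Its constant term is $1$, and by Parseval its other coefficients have modulus at most $1/2$. Since $\deg B<L$, a point $s\notin I$ contributes to $(Bw)_t$ for at most one $t\in I$, and a point $s\in I$ only for $t=s$. Also $\Phi F_0u$ vanishes on $I$, because $\Phi F_0$ has no constant term and has degree less than $L$. Finally $\|u+w\|_1\le\|u\|_1$ gives $\|w_{I^c}\|_1\le\|w_I\|_1$. Therefore
\[
\sqrt k\,\|h\|_2\ge\|h_I\|_1\ge\|w_I\|_1-\tfrac12\|w_{I^c}\|_1\ge\tfrac14\|w\|_1 .\qedhere
\]
\end{proof}

\subsection{Removing Cancellation}
The two terms of $h=Bw-Fu$ may be much larger than $h$ in the $\ell_2$ norm. We regroup them so that the part containing an arbitrary filter is no larger than $h$.

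For an interval $J$, let $B_J$ keep only the coefficients of $B$ with index in $J$. The bound on the $L^1$ norm of the Dirichlet kernel gives
\begin{equation}\label{eq:dirichlet}
\|B_J\|_\T\lesssim\ell\,\|B\|_\T\qquad(\deg B\le D).
\end{equation}
Let $\cC(B)$ be the convex hull of all $\pm z^sB_J$ with $|s|\le2n$. Order $I$ by decreasing $|u_t|$ and cut it into consecutive groups $I_0,I_1,\dots$ of $1,2,4,\dots$ points, the last possibly incomplete. Let $u^j$ be the restriction of $u$ to $I_j$. There are $O(\ell)$ groups.

\begin{lem}\label{lem:split}
Let $h=Bw-Fu$, where $B,F$ have degree at most $D$, both $w$ and $u\ne0$ have degree less than $n$, and $u$ is $L$-separated with support $I$. Then
\begin{equation}\label{eq:blocks}
\|F\|_2\|u\|_1\le\|B\|_2\|w\|_1+\sqrt{|I|}\,\|h\|_2 .
\end{equation}
Moreover $h=h'-\sum_jF^ju^j$, where $h'\in5\|w\|_1\,\cC(B)$ and the $F^j$ are polynomials of degree at most $D$ with
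\[
\|F^j\|_2\|u^j\|_2\le\sqrt2\,\|h\|_2,\qquad
\|F^j\|_\T\|u^j\|_1\le\|F\|_\T\|u\|_1+C\ell\,\|B\|_\T\|w\|_1 .
\]
(The superscripts are indices.)
\end{lem}
\begin{proof}
For $t\in I$ let $b^{(t)}$ and $h^{(t)}$ be the restrictions of $Bw$ and $h$ to $[t,t+D]$, shifted to the origin. These intervals are disjoint, and
\begin{equation}\label{eq:block}
u_tF=b^{(t)}-h^{(t)} .
\end{equation}
The sequence $b^{(t)}$ is a combination of shifted truncations of $B$ with total absolute weight at most $\omega_t=\sum_{|s-t|\le D}|w_s|$. Since $L>2D$, we have $\sum_{t\in I}\omega_t\le\|w\|_1$. Taking $\ell_2$ norms in \eqref{eq:block} and summing gives \eqref{eq:blocks}.

Put $I_{-1}=I_0$. We represent $F$ on each group by averaging \eqref{eq:block} over the preceding group:
\[
F^j=-\frac1{|I_{j-1}|}\sum_{t\in I_{j-1}}\frac{h^{(t)}}{u_t},\qquad
F-F^j=\frac1{|I_{j-1}|}\sum_{t\in I_{j-1}}\frac{b^{(t)}}{u_t}.
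\]
For $t\in I_{j-1}$ we have $\|u^j\|_2\le\sqrt{2|I_{j-1}|}\,|u_t|$ and $\|u^j\|_1\le2|I_{j-1}|\,|u_t|$. The first inequality and Cauchy--Schwarz give the bound on $\|F^j\|_2$. The second, with \eqref{eq:dirichlet}, gives the bound on $\|F^j\|_\T$. It also shows that $(F-F^j)u^j$ lies in $2\big(\sum_{t\in I_{j-1}}\omega_t\big)\,\cC(B)$. Each group serves at most twice as a preceding group, so $h'=Bw-\sum_j(F-F^j)u^j$ lies in $5\|w\|_1\cC(B)$.
\end{proof}

\subsection{Covering Estimates}
Define the norm $\|h\|_*=\max\{\|\pi h\|_2:\ \deg\pi<m_0,\ \|\pi\|_2=1\}$. Clearly $\|h\|_*\le\|h\|_\T$ and $\|Fh\|_*\le\|F\|_\T\|h\|_*$. If $v$ is $L$-separated, each coefficient of $\pi v$ is a sum of at most $\lceil m_0/L\rceil$ nonzero terms. Cauchy--Schwarz then gives
\begin{equation}\label{eq:flat}
\|v\|_*\le\sqrt{1+m/L}\;\|v\|_2 .
\end{equation}

We say that a set has \emph{size} at most $S$ in a norm if it lies in the ball of radius $S$ about the origin and, for every $\eta>0$, is covered by at most $\exp(S^2/\eta^2)$ balls of radius $\eta$. We write $S_\T$ and $S_*$ for size in our two norms, so that $S_*\le S_\T$. The centers can be taken in the set if the radii are doubled.

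\begin{lem}\label{lem:size}
All sequences here are supported in $[-Cn,Cn]$.
\begin{description}
\item[(a)] The convex hull of at most $n^C$ sequences with $\|\cdot\|_\T\le R$ has $S_\T\lesssim\ell R$. In particular an $\ell_1$ ball of radius $R$ has $S_\T\lesssim\ell R$, and the unit $\ell_2$ ball of polynomials of degree less than $d$ has $S_\T\lesssim\ell\sqrt d$.
\item[(b)] The sum of $r$ sets of size at most $S$ has size at most $r^{3/2}S$. If they all lie in the ball of radius $R$, their union has size at most $S+R\sqrt{\log r}$.
\item[(c)] In either norm, the set $\{Fv:F\in K_1,\ v\in K_2\}$ has size
\[
\lesssim S_\T(K_1)\sup_{v\in K_2}\|v\|+S_\T(K_2)\sup_{F\in K_1}\|F\|_\T .
\]
\end{description}
\end{lem}
\begin{proof}
Part (a) is Maurey's argument. Write a point of the hull as the expectation of a random generator, and average $j$ independent copies. Up to a constant, $\|\cdot\|_\T$ is a maximum over $O(n)$ points of the circle. By Hoeffding's inequality some such average is therefore within $CR\sqrt{\ell/j}$ of the point. There are at most $n^{Cj}$ averages, and for $\eta\le R$ we take $j=\lceil C^2R^2\ell/\eta^2\rceil$. The $\ell_2$ ball lies in the $\ell_1$ ball of radius $\sqrt d$.

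For the sum in (b), cover each set at radius $\eta/r$. For the union only radii $\eta<R$ matter, and then $\log r\le R^2\log r/\eta^2$. For (c), take centers in the sets and use
$\|Fv-\tilde F\tilde v\|\le\|F-\tilde F\|_\T\|v\|+\|\tilde F\|_\T\|v-\tilde v\|_\T$.
\end{proof}

\begin{lem}\label{lem:chaos}
Let $W_0$ be any interval of $m_0$ integers, with $\|\cdot\|_*$ defined accordingly, and let $g$ be two-sided. Let $K$ be a fixed set of polynomials of degree less than $2n$ and of unit $\ell_2$ norm. If $S_*(K)\le c\sqrt{m_0}/\ell$, then with probability at least $1-n^{-2}$ we have $\sum_{t\in W_0}(gh)_t^2\ge m_0/2$ for all $h\in K$.
\end{lem}
\begin{proof}
Theorem 3.1 of \cite{KMR} states the following. Let a set of matrices have Frobenius radius $d_F$, operator norm radius $d_o$, and Talagrand functional $\gamma=\gamma_2$ in the operator norm. Then
\[
\sup_M\big|\|Mg\|_2^2-\|M\|_F^2\big|\le C\big(\gamma(\gamma+d_F)+d_Fd_o\big)+t
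\]
except with probability $2\exp\big(-c\min\{t^2/(d_o^2(\gamma+d_F)^2),\,t/d_o^2\}\big)$.

Apply this to $M_h=m_0^{-1/2}(h_{t-s})_{t\in W_0,\,s}$ for $h\in K$. Its Frobenius norm is $1$ and its operator norm is $\|h\|_*/\sqrt{m_0}$. Write $S=S_*(K)$. Dudley's integral, with the volume bound at small radii, gives
\[
\gamma\sqrt{m_0}\lesssim\int_0^{S/n}\sqrt{2n\log(1+2S/\eta)}\,d\eta+\int_{S/n}^{2S}\frac S\eta\,d\eta\lesssim\ell S .
\]
Hence $\gamma$ and $\ell d_o$ are smaller than any prescribed constant once $c$ is small. Take $t=1/4$.
\end{proof}

\subsection{Conclusion}
Fix an admissible pair $(u,A)$. Let $K$ consist of all $h=B_0w-Fu$ with $\|h\|_2=1$, $\deg F\le D$, $\deg w<n$ and $\|w\|_1\le4\sqrt k$. By Lemma \ref{lem:split},
\[
K\subset20\sqrt k\,\cC(B_0)+\sum_j\big\{Fu^j:\ \deg F\le D,\ \|F\|_2\|u^j\|_2\le\sqrt2\big\}.
\]
Here $B_0$ and the $u^j$ are fixed. Lemma \ref{lem:size}, together with \eqref{eq:dirichlet} and \eqref{eq:flat}, gives
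\[
S_*(K)\lesssim\ell^2\sqrt k+\ell^{5/2}\sqrt{D(1+m/L)} .
\]
This is at most $c\sqrt{m_0}/\ell$ under the hypotheses of the theorem. By Lemma \ref{lem:chaos}, with probability at least $1-1/n$ no element of $K$ is annihilated by $\Gamma$.

On this event take any competitor and let $h=B_0w-F_0u$. If $h\ne0$, Lemma \ref{lem:null} with $\Phi=1$ shows that $h/\|h\|_2$ lies in $K$ and in the kernel of $\Gamma$. So $h=0$, and the same lemma gives $w=0$. Then $F_0u=0$, and since $u\neq0$ we get $q=0$. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec:p2}
When $u$ varies, the covering estimate acquires a term $\|F\|_\T\|u\|_1$, whereas \eqref{eq:blocks} controls only $\|F\|_2\|u\|_1$. The ratio $\|F\|_\T/\|F\|_2$ can be of order $\sqrt N$, which would lead to $kN$ measurements. We use the freedom to choose $\Phi$ in Lemma \ref{lem:null} to bring the loss down to $N^{1/4}$.

\subsection{Two Filters}
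Let $T_s$ denote the Chebyshev polynomial of degree $s$. The Remez inequality \cite[Theorem 1.2]{TY} says that if a complex polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on the circle outside a set of length $\theta\le1$, then
\begin{equation}\label{eq:remez}
\|P\|_\T\le T_d(\sec(\theta/4))\le e^{d\theta}.
\end{equation}
For $0<\alpha\le1$ we also use the Chebyshev window
\[
Q_{s,\alpha}(z)=z^s\,T_s\Big(\frac{z+z^{-1}+2}{2\cos^2(\alpha/2)}-1\Big),
\]
a real polynomial of degree $2s$. On the circle $|Q_{s,\alpha}(e^{i\phi})|=|T_{2s}(\cos(\phi/2)/\cos(\alpha/2))|$. Since $\alpha/2\le\operatorname{arccosh}\sec(\alpha/2)\le\alpha$, we have
\begin{equation}\label{eq:cheb}
|Q_{s,\alpha}(e^{i\phi})|\le1\quad(\alpha\le|\phi|\le\pi),\qquad
\tfrac12e^{s\alpha}\le\|Q_{s,\alpha}\|_\T=Q_{s,\alpha}(1)\le e^{2s\alpha}.
\end{equation}

\begin{lem}\label{lem:two}
For every nonzero polynomial $F$ of degree at most $N$ there are $\tau>0$ and real polynomials $\Phi_1,\Phi_2$ with the following properties.
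\begin{description}
\item[(i)] $\Phi_1$ has degree at most $2N$, is a product of at most $\sqrt N$ notches of total cost at most $1/100$, and satisfies $\|\Phi_1F\|_\T\le6\tau$.
\item[(ii)] $\deg\Phi_2<N$, $\|\Phi_2\|_2\le1$, $\|\Phi_2F\|_2=\tau$ and $\|\Phi_2F\|_\T\lesssim\tau N^{1/4}\sqrt\ell$.
\end{description}
\end{lem}
\begin{proof}
Put $r=\lfloor10^{-5}\sqrt N\rfloor\ge1$ and $\theta=4\pi r/N$. Consider multiplication by $F$ on polynomials of degree less than $N$. Let $\tau>0$ be its $r$th largest singular value, and let $U$ be spanned by its first $r$ right singular vectors.

\emph{The second filter.} Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of $FU$. These have degree less than $2N$, so $\sum_j|\psi_j|^2\le2N$ on the circle by Bessel's inequality. Hoeffding's inequality at $O(N)$ points shows that there are signs for which $\Psi=\tau r^{-1/2}\sum_j\pm\psi_j$ has $\|\Psi\|_\T\lesssim\tau\sqrt{N\ell/r}$. Clearly $\|\Psi\|_2=\tau$. The polynomial $\Phi_2=\Psi/F$ lies in $U$, so $\|\Phi_2\|_2\le1$. This proves (ii).

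\emph{The set where $F$ is large.} Let $\varphi_1,\dots,\varphi_r$ be an orthonormal basis of $U$ and put $\chi=\sum_j|\varphi_j|^2$. For each $\zeta$ on the circle, the complexification of $U^\perp$ contains a unit vector $\Phi$ with $|\Phi(\zeta)|^2=N-\chi(\zeta)$. Since $\|\Phi F\|_2\le\tau$,
\[
|F(\zeta)|^2\,(N-\chi(\zeta))\le2N\tau^2 .
\]
Thus $E=\{\zeta:|F(\zeta)|>2\tau\}$ is contained in $\{\chi>N/2\}$. The mean of $\chi$ is $r$, so $E$ has length $|E|\le\theta$. By \eqref{eq:remez}, $\|F\|_\T\le2\tau e^{N\theta}$.

\emph{A local Remez inequality.} Let $Q=Q_{N,2\theta}$. Then $Q(1)\ge\frac12e^{2N\theta}\ge e^{N\theta}$. For $\zeta$ on the circle let $E_\zeta$ be the part of $E$ within arc distance $2\theta$ of $\zeta$. The polynomial
\[
P(z)=\frac{F(z)\,Q(z/\zeta)}{2\tau\,Q(1)}
\]
has degree at most $3N$. By \eqref{eq:cheb} it is bounded by $1$ off $E$, and also at distance at least $2\theta$ from $\zeta$. Applying \eqref{eq:remez} to $P$ gives
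\[
\log\big(|F(\zeta)|/2\tau\big)\le3N\,|E_\zeta| .
\]
Cut the circle into equal arcs $J$ of length between $\theta/2$ and $\theta$. Let $\zeta_J$ maximize $|F|$ on the closure of $J$, and put $\nu_J=\lfloor\log^+(|F(\zeta_J)|/2\tau)\rfloor$. Each point of the circle lies in at most $10$ of the sets $E_{\zeta_J}$. Hence $\sum_J\nu_J\le30N\theta$.

\emph{The first filter.} Let $d=\lfloor1/(30\theta)\rfloor\ge1/(60\theta)$ and define the real polynomial
\[
\Phi_1(z)=\prod_J\big(H_d(z/\zeta_J)\,H_d(z\zeta_J)\big)^{\nu_J}.
\]
It has at most $60N\theta\le\sqrt N$ notches. Its degree is at most $60N\theta d\le2N$ and its total cost is at most $7200N\theta^2\le1/100$. By Bernstein's inequality and \eqref{eq:halasz}, $|H_d(z/\zeta_J)|\le d\theta e^{2/d}\le1/e$ on $J$. Therefore on $J$
\[
|\Phi_1F|\le e^{1/100}\,e^{-\nu_J}\cdot2\tau e^{\nu_J+1}\le6\tau .\qedhere
\]
\end{proof}

\subsection{A Uniform Bound on Null Vectors}
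Let $\cH$ be the set of real products of at most $2\sqrt N$ notches, each with $d\le D$, of total cost at most $1/50$. Let $\cB$ consist of the polynomials $B$ of degree at most $D$ such that either
\[
\|B\|_1\le N^{1/4},\qquad\text{or}\qquad B=B'H\ \text{ with }H\in\cH\text{ and a polynomial }B',\ \|B'\|_1\le2 .
\]
By Bernstein's inequality, moving each parameter $\mu$ of a member of $\cH$ by at most $\eta$ in the closed disc changes it by at most $4D\sqrt N\eta$ in $\|\cdot\|_\T$. So for $\eta\le2$ the set $\cH$ is covered by $(CD/\eta)^{C\sqrt N}$ balls of radius $\eta$, and $S_\T(\cH)\lesssim N^{1/4}\sqrt\ell$. Lemma \ref{lem:size} now gives
\begin{equation}\label{eq:B}
S_\T(\cB)\lesssim\ell N^{1/4},\qquad\sup_{B\in\cB}\|B\|_\T\le N^{1/4}.
\end{equation}

\begin{lem}\label{lem:kernel}
Let $m,L\ge CD\ell^7$ and $\varepsilon=C\ell^{9/2}/\sqrt m$. With probability at least $1-1/n$, every $h=Bw-Fu$ as in Lemma \ref{lem:split} with $B\in\cB$ and $\Gamma h=0$ satisfies
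\[
\|h\|_2\le\varepsilon\big(N^{1/4}\|w\|_1+\|F\|_\T\|u\|_1\big).
\]
\end{lem}
\begin{proof}
Put $R=1/\varepsilon$. Let $K$ be the set of all $h=Bw-Fu$ as in Lemma \ref{lem:split} with $B\in\cB$, $\|h\|_2=1$ and $N^{1/4}\|w\|_1+\|F\|_\T\|u\|_1\le R$. By homogeneity and Lemma \ref{lem:chaos}, it suffices to show that $S_*(K)\le c\sqrt{m_0}/\ell$. We bound the pieces given by Lemma \ref{lem:split}.

The piece $h'$ lies in $5RN^{-1/4}\bigcup_{B\in\cB}\cC(B)$. By \eqref{eq:dirichlet}, each point of $\cC(B)$ is within $C\ell\|B-\tilde B\|_\T$ of $\cC(\tilde B)$. Cover $\cB$ first, and then cover $\cC(\tilde B)$ for each center $\tilde B$ by Lemma \ref{lem:size}(a). By \eqref{eq:B} the union has size $\lesssim\ell^2N^{1/4}$. So $h'$ ranges over a set of size $\lesssim\ell^2R$.

After rescaling, each piece $F^ju^j$ has the form $\tilde Fv$, where $v$ is $L$-separated and
\[
\|v\|_2=1,\qquad\|\tilde F\|_2\le\sqrt2,\qquad\|\tilde F\|_\T\|v\|_1\le C\ell R .
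\]
Split these pairs into $O(\ell)$ classes according to $a\le\|v\|_1<2a$, with $a$ a power of two. Within a class $\|\tilde F\|_\T\le C\ell R/a$. By Lemma \ref{lem:size}(a),(c) and \eqref{eq:flat}, the class has
\[
S_*\lesssim\ell\sqrt D\,\sqrt{1+m/L}+\ell a\cdot\ell R/a .
\]
All classes lie in the ball of radius $C\ell R$, so their union obeys the same bound. Summing the $O(\ell)$ pieces, we obtain
\[
S_*(K)\lesssim\ell^{7/2}R+\ell^{5/2}\sqrt{D(1+m/L)} ,
\]
which is at most $c\sqrt{m_0}/\ell$ when the constants in the statement are large.
\end{proof}

\subsection{Conclusion}
Work on the event of Lemma \ref{lem:kernel}, and take any admissible pair and any competitor. By the hypothesis on $m$, the number $\eta=\varepsilon N^{1/4}\sqrt{k\ell}$ is smaller than any prescribed constant. Suppose that $q\ne0$, and apply Lemma \ref{lem:two} to $F_0$. The sequences $h_i=\Phi_i(B_0w-F_0u)$, $i=1,2$, are annihilated by $\Gamma$.

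We begin with $h_2$. The polynomial $B=\Phi_2B_0$ has $\|B\|_2\le1.01$ and degree less than $2N$, so $\|B\|_1\le2\sqrt N$. Apply Lemma \ref{lem:kernel} with $B/(2N^{1/4})\in\cB$ and $2N^{1/4}w$ in place of $B$ and $w$. This gives
\[
\sqrt k\,\|h_2\|_2\lesssim\varepsilon\sqrt k\,\big(\sqrt N\|w\|_1+\tau N^{1/4}\sqrt\ell\,\|u\|_1\big)\le\eta\,\big(N^{1/4}\|w\|_1+\tau\|u\|_1\big).
\]
By \eqref{eq:blocks}, $\tau\|u\|_1\le1.01\|w\|_1+\sqrt k\|h_2\|_2$. For small $\eta$ we conclude that
\begin{equation}\label{eq:tau}
\tau\|u\|_1\lesssim N^{1/4}\|w\|_1 .
\end{equation}

Next we use $h_1$. In both cases of Lemma \ref{lem:base} we have $\Phi_1B_0\in\cB$. Also $\Phi_1(0)=1$ and $\|\Phi_1\|_\T\le1.02$. Lemmas \ref{lem:null} and \ref{lem:kernel} and \eqref{eq:tau} give
\[
\|w\|_1\le4\sqrt k\,\|h_1\|_2\le4\varepsilon\sqrt k\,\big(N^{1/4}\|w\|_1+6\tau\|u\|_1\big)\lesssim\eta\,\|w\|_1 .
\]
Hence $w=0$, which contradicts \eqref{eq:tau} because $\tau\|u\|_1>0$. So $q=0$. The last display then applies with $\Phi_1=1$ and $\tau=0$, and yields $w=0$. \qed

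\section{Proof of Theorem \ref{thm3}}\label{sec:p3}
Write $\ell_\kappa=\log\kappa$ and $m'=m-p$. Since $G$ has full row rank and $\sigma_{\min}(G)\le\|g\|_2$, we have $m'\le n\le\kappa^2$.

\subsection{Low Order Case}
Suppose $p\le100\ell_\kappa$. Since $\sqrt\Lambda\le p$, we have $m<k$ if $c$ is small. Every set of $k$ positions then supports a nonzero $u$ with $Gu=0$. Taking $A=1$, the point $(0,A)$ is feasible.

\subsection{General Case}
Now let $p>100\ell_\kappa$ and put
\[
s=\lfloor p/2\rfloor,\qquad\delta=\max\Big\{1-\rho,\frac{100\ell_\kappa}p\Big\},\qquad\varrho=1-\delta,\qquad\alpha=\sqrt{\frac{100\ell_\kappa}{p\delta}}\le1,
\]
and $Q=Q_{s,\alpha}$.

\emph{The two filters.} We first show that $|Q(-\varrho)|\ge\kappa^3$. For $\varrho>0$ write $\varrho=e^{-2\beta}$ and define $\beta'$ by $\sinh\beta'=\sinh\beta/\cos(\alpha/2)$. At $z=-\varrho$ the argument of $T_s$ is $-\cosh2\beta'$, so $|Q(-\varrho)|=e^{-2s\beta}\cosh2s\beta'$. Moreover
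\[
\frac{\alpha^2}8\le\log\sec\frac\alpha2=\int_\beta^{\beta'}\coth t\,dt\le(\beta'-\beta)\coth\beta\le\frac{2(\beta'-\beta)}{\delta}.
\]
Hence $|Q(-\varrho)|\ge\frac12e^{s\delta\alpha^2/8}$, and this extends to $\varrho=0$ by continuity. Since $s\ge p/3$, the right side is at least $\kappa^4/2\ge\kappa^3$.

Let $b(z)=(z-\varrho)/(1-\varrho z)$ and define
\[
A(z)=(1-\varrho z)^{2s},\qquad f(z)=\frac{Q(b(z))}{Q(-\varrho)},\qquad A'=fA .
\]
Then $A\in\cA_\rho$ is strictly stable, and $A'$ is a real polynomial of degree at most $p$ with $A'(0)=1$. The map $b$ sends $e^{i\omega}$ to $e^{i\phi}$, where $\tan\frac\omega2=\frac{1-\varrho}{1+\varrho}\tan\frac\phi2$. Thus $|\phi|\le\alpha$ implies $|\omega|\le\theta:=2\delta\alpha$, and \eqref{eq:cheb} gives
\begin{equation}\label{eq:f}
|f(e^{i\omega})|\le\kappa^{-3}\quad(\theta<|\omega|\le\pi),\qquad\|f\|_\T\le\kappa^{-3}e^{p\alpha}.
\end{equation}

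\emph{Counting the band.} Put $r=\lceil e^2m'\theta+p\alpha\rceil$. The definitions give $\delta/p\le100\ell_\kappa/\Lambda$ and $p/\delta\le\Lambda$. Therefore
\[
\theta\le200\,\ell_\kappa/\sqrt\Lambda,\qquad p\alpha\le10\sqrt{\Lambda\ell_\kappa},
\]
and the hypotheses of the theorem ensure that $r<k$.

Let $V$ be the space of polynomials of degree less than $m'$ that are divisible by $(1-z)^r$. Its codimension is at most $r$. For $P\in V$, the $r$th derivative of $\omega\mapsto P(e^{i\omega})$ is bounded by $(m')^r\sqrt{m'}\|P\|_2$. By Taylor's formula, for $|\omega|\le\theta$,
\[
|P(e^{i\omega})|\le\sqrt{m'}\,(em'\theta/r)^r\,\|P\|_2\le\kappa\,e^{-p\alpha}\|P\|_2 .
\]
Together with \eqref{eq:f} and Parseval's identity this yields
\begin{equation}\label{eq:V}
\|Pf\|_2\le2\kappa^{-2}\|P\|_2\qquad(P\in V).
\end{equation}

\emph{Tuning the amplitudes.} Extend $g$ by zero. For an input $u$ the residual of the filter $A'$ is $(A'y)|_W=(fgu)|_W$. Let $t_1$ be the last point of $W$, and list the residual backwards as the polynomial
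\[
P_u(z)=\sum_{j=0}^{m'-1}(fgu)_{t_1-j}\,z^j .
\]
The requirement $P_u\in V$ imposes at most $r<k$ linear conditions on $u$. It therefore has a nonzero solution supported on any given $k$ positions. For this solution, Cauchy--Schwarz and \eqref{eq:V} give
\[
\|P_u\|_2^2=(P_ufgu)_{t_1}\le\|P_uf\|_2\,\|gu\|_2\le2\kappa^{-2}\,\|P_u\|_2\,\|g\|_2\,\|u\|_1 .
\]
Let $u'$ be the solution of $Gu'=(A'y)|_W$ with least $\ell_2$ norm. Then $(u',A')$ is feasible and
\[
\|u'\|_1\le\frac{\sqrt n\,\|P_u\|_2}{\sigma_{\min}(G)}\le\frac2\kappa\,\|u\|_1\le\frac12\|u\|_1 .
\]

\emph{Random sequences.} The entries of $G^Tv$ are $n$ consecutive samples of the convolution of $g$ with the reversal of $v$. The unit sphere of polynomials of degree less than $m$ has size $\lesssim\ell\sqrt m$. If $n\ge Cm\ell^4$, Lemma \ref{lem:chaos} with a window of length $n$ therefore gives $\sigma_{\min}(G)^2\ge n/2$ with probability at least $1-n^{-2}$. By Markov's inequality, $\|g\|_2\le2n$ with probability at least $1-1/(2n)$. On both events we may take $\kappa=3n$. \qed

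\begin{rem}
The zeros of $Q$, and hence those of $A'$, lie on the unit circle. Restricting the search in \eqref{eq:LP} to $A'\in\cA_1$ therefore does not prevent the failure. Also, if $u$ is an extreme point of the solutions of $P_u\in V$ in the cube $[-1,1]^k$, then all but at most $r$ of its amplitudes are $\pm1$.
\end{rem}

\end{document}
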